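\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\newcommand{\ConvD}{\overset{d}{\rightarrow}}
\newcommand{\ConvFDD}{\overset{f.d.d.}{\longrightarrow}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{A martingale proof of the multivariate limit theorem\\
for multilinear polynomial-form processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take finitely many multilinear polynomial-form processes driven by one i.i.d.\ sequence with mean $0$ and variance $1$. Suppose that each has either short memory (coefficients bounded by a subcritical power, and positive long-run variance) or long memory (regularly varying coefficients with a supercritical exponent). Bai and Taqqu showed that the normalized partial sums converge jointly to Brownian motions and Hermite processes, and that the short-memory components of order at least two become independent of the rest. We give a short proof from textbook results. Sorting monomials by their most recent innovation turns each short-memory sum into a single martingale plus a negligible error. No truncation of the filters is needed, and the univariate limit theorems are obtained rather than assumed. The same estimates give weak convergence in $D[0,1]^J$ without further moment conditions.
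\end{abstract}

\blfootnote{\textbf{2010 AMS Classification:} 60G18, 60F05, 60F17}

\section{Introduction}

Let $\{\epsilon_i,\ i\in\mathbb{Z}\}$ be i.i.d.\ with mean $0$ and variance $1$. The moving average $\sum_{i\ge1}a_i\epsilon_{n-i}$ has long memory when $a_i=i^{d-1}L(i)$ with $0<d<1/2$ and $L$ slowly varying. Its analogue of \emph{order} $k\ge1$ is the \emph{multilinear polynomial-form process}
\begin{equation}\label{eq:X}
X(n)=\sum_{1\le i_1<\ldots<i_k<\infty}a_{i_1}\ldots a_{i_k}\,\epsilon_{n-i_1}\ldots\epsilon_{n-i_k},
\qquad \sum_{i\ge1}a_i^2<\infty .
\end{equation}
For this process the critical exponent is $d=\frac12(1-\frac1k)$. Below it, $X(n)$ is \emph{short-range dependent} (SRD) and its partial sums are attracted to Brownian motion. Above it, $X(n)$ is \emph{long-range dependent} (LRD) and they are attracted to a Hermite process. See \cite{Sur} and Chapter 4.8 of \cite{GKS}.

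Let $X_1,\ldots,X_J$ be processes of the form (\ref{eq:X}) with orders $k_j$, coefficients $\{a_{i,j}\}$ and common innovations $\{\epsilon_i\}$. Assume that each is SRD or LRD in the sense of Definition \ref{Def:memory}, which leaves out the critical exponent and the case of zero long-run variance. Put
\begin{equation}\label{eq:Y}
Y_{j,N}(t)=\frac1{A_j(N)}\sum_{n=1}^{[Nt]}X_j(n),\qquad
\mathbf{Y}_N(t)=\big(Y_{1,N}(t),\ldots,Y_{J,N}(t)\big),\qquad t\ge0,
\end{equation}
with $A_j(N)>0$ chosen so that $\Var[Y_{j,N}(1)]\to1$. Bai and Taqqu \cite[Theorem 3.5]{BT} found the limit of $\mathbf{Y}_N$. The limits of the LRD components and of the linear SRD components are built from one Brownian motion $W$. The other SRD components converge to Brownian motions independent of $W$.

Their proof truncates the SRD filters at lag $m$ and applies the central limit theorem for $m$-dependent sequences. One interchange of limits brings in the LRD components, and a second removes the truncation. The second requires convergence of the truncated covariances and control of the truncation error uniformly in $N$. These facts, and the convergence of the LRD kernels, are drawn from the proofs of the univariate theorems in \cite{GKS}. Summability of the cross-covariances is a separate computation.

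We replace the whole SRD part of this argument by the relation
\begin{equation}\label{eq:key}
\sum_{n=1}^N X(n)=\sum_{n=1}^N\epsilon_nV(n)+o(\sqrt N)\quad\text{in }L^2,
\end{equation}
where $V(n)$ is an explicit polynomial form of order $k-1$ in $\epsilon_{n-1},\epsilon_{n-2},\ldots$. It follows from the triangle inequality, which turns out to suffice over the entire SRD range of $d$. The structure of the limit can be read from (\ref{eq:key}). The limiting covariances are $\E[V_p(0)V_q(0)]$, and the noise itself corresponds to $V=1$. If $k=1$, then $V$ is constant and the limit is a multiple of $W$. If $k\ge2$, then $V$ is centered and the limit is independent of $W$. The parameter $m$, the auxiliary limit processes indexed by it, the second interchange of limits and the covariance asymptotics all disappear. What remains is one use of the martingale central limit theorem, a dominated convergence argument for the LRD kernels, and the definition of the Wiener--It\^o integral.

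The ingredients have a long history. Martingale approximation is due to Gordin \cite{Gor}. The summability behind (\ref{eq:key}) is Hannan's condition \cite{Han73,Han79}, and the uniform approximation in Section \ref{sec:weak} is a special case of known results under that condition \cite{DMV,GP}. We prove the few lines we need. Martingale decompositions were applied to functionals of long-memory linear processes by Ho and Hsing \cite{HH} and Wu \cite{Wu02,Wu06}. For the LRD components we keep, as \cite{BT} does, Surgailis' method of comparing rescaled kernels with step functions \cite{Sur,GKS}. The idea of carrying the partial sums of the noise as an extra coordinate is from \cite{BT}. Our contribution is the shorter route to the joint theorem obtained by combining these ideas.

Among later works, \cite{BTgen} extends the theorem to more general kernels. Criteria for asymptotic independence on Wiener chaos are given in \cite{NR} and, through Malliavin calculus, in \cite{NNP}. They yield joint convergence once the marginal limits are known. A second-moment criterion for Gaussian limits of polynomial chaos is proved in \cite{CC} by means of a Lindeberg principle and hypercontractivity. None of these tools is needed here.

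Section \ref{sec:pre} contains the definitions, the proof of (\ref{eq:key}) and the classical facts we use. The limit theorems are stated in Section \ref{sec:mul}, the main one being Theorem \ref{Thm:mixed}, and they are proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\F_n=\sigma(\epsilon_i,\ i\le n)$. The constant $C$ may change from line to line. We set $a_i=0$ for $i\le0$, and $u_+^p=0$ for $u\le0$. The monomials $\epsilon_{m_1}\ldots\epsilon_{m_k}$, where $k\ge0$ and $m_1>\ldots>m_k$, are orthonormal, so the series (\ref{eq:X}) converges in $L^2$ and may be regrouped freely.

\begin{Def}[\cite{BT}]\label{Def:memory}
The process (\ref{eq:X}) is called
\begin{enumerate}[(a)]
\item SRD, if $|a_i|\le Ci^{d-1}$ for some $d<\frac12(1-\frac1k)$, and $\sigma^2:=\sum_{n\in\mathbb{Z}}\Cov(X(n),X(0))>0$;
\item LRD, if $a_i=i^{d-1}L(i)$, $i\ge1$, where $\frac12(1-\frac1k)<d<\frac12$ and $L$ is slowly varying at infinity.
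\end{enumerate}
\end{Def}

Sorting the monomials in (\ref{eq:X}) by their smallest lag $i_1=i$ gives
\begin{equation}\label{eq:decomp}
X(n)=\sum_{i\ge1}D^{(i)}(n-i),\qquad D^{(i)}(m)=\epsilon_mV^{(i)}(m),
\end{equation}
where $V^{(i)}(m)=a_i$ if $k=1$, and otherwise
\[
V^{(i)}(m)=a_i\sum_{1\le l_2<\ldots<l_k}a_{i+l_2}\ldots a_{i+l_k}\,\epsilon_{m-l_2}\ldots\epsilon_{m-l_k}.
\]
Since $V^{(i)}(m)$ is $\F_{m-1}$-measurable, $D^{(i)}(m)$ is a martingale difference in $m$. In particular, two such terms with different $m$ are orthogonal, whichever lags and filters they come from.

\begin{Pro}\label{Pro:mart}
If $X$ is SRD, then $V(n):=\sum_{i\ge1}V^{(i)}(n)$ converges in $L^2$ and (\ref{eq:key}) holds. One has $V(n)=\sum_ia_i$ if $k=1$, and $\E V(n)=0$ if $k\ge2$. If $X_p$ and $X_q$ are SRD, with associated sequences $V_p$ and $V_q$, then
\begin{equation}\label{eq:cov}
\sigma_{p,q}:=\sum_{n\in\mathbb{Z}}\Cov(X_p(n),X_q(0))=\E[V_p(0)V_q(0)],
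\end{equation}
and the series converges absolutely. In particular $\sigma=\|V(0)\|$.
\end{Pro}

\begin{proof}
Let $\delta_i=\|V^{(i)}(m)\|=\|D^{(i)}(m)\|$. By orthonormality,
\[
\delta_i\le|a_i|\Big(\sum_{l>i}a_l^2\Big)^{(k-1)/2}\le Ci^{-\frac12-k(\frac12-d)}.
\]
The last exponent is less than $-1$ exactly when $d<\frac12(1-\frac1k)$. Hence $\sum_i\delta_i<\infty$ and $V(n)$ is well defined. For $k\ge2$ it is centered because each $V^{(i)}(n)$ is.

In $\sum_{n=1}^N\big(D^{(i)}(n-i)-D^{(i)}(n)\big)$, cancellation leaves $2\min(i,N)$ orthogonal terms of norm $\delta_i$. Therefore
\[
\frac1{\sqrt N}\Big\|\sum_{n=1}^N\big(X(n)-\epsilon_nV(n)\big)\Big\|
\le\sum_{i\ge1}\delta_i\sqrt{2\min(i/N,1)}\longrightarrow0
\]
by dominated convergence, which is (\ref{eq:key}). Finally, (\ref{eq:decomp}) and orthogonality give
\[
\Cov(X_p(n),X_q(0))=\sum_{i,l\ge1:\ i-l=n}\E\big[V_p^{(i)}(0)V_q^{(l)}(0)\big].
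\]
Summing over $n$ yields (\ref{eq:cov}). The convergence is absolute by the Cauchy--Schwarz inequality and the summability of the $\delta_i$ for each of the two processes.
\end{proof}

We next recall the Hermite processes. Let $W$ be a standard Brownian motion indexed by $\R$, with increment $W(\Delta)$ over an interval $\Delta$. Let $T_k=\{\mathbf{x}\in\R^k:x_1>\ldots>x_k\}$. Call $g$ \emph{elementary} if it is a finite linear combination of indicators of boxes $\Delta_1\times\ldots\times\Delta_k\subset T_k$, the $\Delta_r$ being bounded intervals. Such functions are dense in $L^2(T_k)$. Replacing each indicator by $W(\Delta_1)\ldots W(\Delta_k)$ gives a polynomial $P_g(W)$ in finitely many increments of $W$. The Wiener--It\^o integral over $T_k$ is the linear isometry $I:L^2(T_k)\to L^2(\Omega)$ with $I(g)=P_g(W)$. For symmetric $f$, the usual integral over $\R^k$ is $I_k(f)=k!\,I(f)$; see \cite[Section 1.1.2]{Nua}. For $\frac12(1-\frac1k)<d<\frac12$, the \emph{Hermite process} with unit variance at $t=1$ is thus
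\begin{equation}\label{eq:Herm}
Z_d^{(k)}(t)=\frac{I(f_t)}{c_{k,d}},\qquad
f_t(\mathbf{x})=\int_0^t\prod_{r=1}^k(s-x_r)_+^{d-1}ds,\qquad
c_{k,d}=\|f_1\|_{L^2(T_k)}.
\end{equation}

The proof of the main theorem relies on three classical facts.
\begin{enumerate}
\item[(F1)] \emph{Ergodic theorem.} If $U_n=u(\epsilon_n,\epsilon_{n-1},\ldots)$ is integrable, then the average of $U_n$ over $\ell$ consecutive indices tends to $\E U_0$ in $L^1$ as $\ell\to\infty$. By stationarity, the position of the indices does not matter.
\item[(F2)] \emph{Martingale central limit theorem} \cite[Theorem 35.12]{Bil95}. For each $N$, let $\{\xi_{N,n}\}_n$ be finitely many square-integrable martingale differences for $\{\F_n\}$. Suppose that $\sum_n\E[\xi_{N,n}^2\mid\F_{n-1}]$ tends in probability to a constant $v>0$, and that $\sum_n\E[\xi_{N,n}^2;\,|\xi_{N,n}|>\eta]\to0$ for every $\eta>0$. Then $\sum_n\xi_{N,n}\ConvD\mathcal{N}(0,v)$.
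\item[(F3)] \emph{Slow variation} \cite[Theorems 1.2.1 and 1.5.6]{BGT}. As $x\to\infty$, $L(\lambda x)/L(x)\to1$ locally uniformly in $\lambda>0$. For each $\eta>0$ and all sufficiently large $x$ and $y$, one has Potter's bound $L(y)/L(x)\le2\max\{(y/x)^\eta,(y/x)^{-\eta}\}$.
\end{enumerate}

\section{Multivariate convergence results}\label{sec:mul}

The first three theorems are Theorems 3.1, 3.4 and 3.5 of \cite{BT} (arXiv numbering), with two small corrections explained in Remark \ref{Rem:corr}. Throughout, the $\epsilon_i$ are i.i.d.\ with mean $0$ and variance $1$, the vector $\mathbf{Y}_N$ is given by (\ref{eq:Y}), and $\ConvFDD$ stands for convergence of finite-dimensional distributions as $N\to\infty$.

\begin{Thm}\label{Thm:SRD}\textbf{Pure SRD Case.}
Suppose that every $X_j$ is SRD, and let $\sigma_j=\sqrt{\sigma_{j,j}}$. Then $A_j(N)\sim\sigma_j\sqrt N$ and $\mathbf{Y}_N\ConvFDD\mathbf{B}$, where $\mathbf{B}=(B_j)_j$ is the centered Gaussian process with
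\begin{equation}\label{eq:Bcov}
\Cov(B_p(s),B_q(t))=(s\wedge t)\frac{\sigma_{p,q}}{\sigma_p\sigma_q}.
\end{equation}
\end{Thm}

\begin{Thm}\label{Thm:LRD}\textbf{Pure LRD Case.}
Suppose that every $X_j$ is LRD, with exponent $d_j$ and slowly varying function $L_j$. Then $A_j(N)\sim c_{k_j,d_j}N^{1+k_j(d_j-1/2)}L_j(N)^{k_j}$ and $\mathbf{Y}_N\ConvFDD\big(Z_{d_j}^{(k_j)}\big)_j$, where one Brownian motion $W$ serves in (\ref{eq:Herm}) for all $j$. No two of these Hermite processes are independent.
\end{Thm}

\begin{Thm}\label{Thm:mixed}\textbf{Mixed SRD and LRD Case.}
Suppose that every $X_j$ is SRD or LRD. Let $\mathcal{S}_1$, $\mathcal{S}_2$ and $\mathcal{L}$ be the possibly empty sets of $j$ for which $X_j$ is, respectively, SRD of order $1$, SRD of order at least $2$, and LRD. For $j\in\mathcal{S}_1$, let $s_j=\pm1$ be the sign of $\sum_ia_{i,j}$. Then, with the components grouped accordingly,
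\begin{equation}\label{eq:main}
\mathbf{Y}_N(t)\ConvFDD
\Big(\big(s_jW(t)\big)_{j\in\mathcal{S}_1},\ \mathbf{B}(t),\ \big(Z_{d_j}^{(k_j)}(t)\big)_{j\in\mathcal{L}}\Big).
\end{equation}
Here $W$ is a standard Brownian motion indexed by $\R$, and all the Hermite processes are defined from this $W$ by (\ref{eq:Herm}). The process $\mathbf{B}=(B_j)_{j\in\mathcal{S}_2}$ is centered Gaussian with covariance (\ref{eq:Bcov}). It is independent of $W$, and hence of the first and third groups in (\ref{eq:main}) taken together.
\end{Thm}

\begin{Rem}\label{Rem:corr}
The signs $s_j$ do not appear in \cite{BT}. With positive normalizations they are needed, as the pair $X_1(n)=\epsilon_{n-1}$, $X_2(n)=-\epsilon_{n-1}$ shows. Replacing $A_j(N)$ by $s_jA_j(N)$ gives the limit $(W,\ldots,W)$ stated there. Also, the power of $L_j(N)$ in the LRD normalization is $k_j$, in agreement with Proposition 2.1 of \cite{BT}, rather than the $k_j/2$ printed in its Theorem 3.4.
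\end{Rem}

\begin{Thm}\label{Thm:weak}\textbf{Weak convergence in $D[0,1]^J$.}
Under the assumptions of Theorem \ref{Thm:mixed}, the limit in (\ref{eq:main}) has a continuous version, and $\mathbf{Y}_N$ converges to it weakly in $D[0,1]^J$.
\end{Thm}

\begin{Rem}
We use the Skorohod topology on each factor. Since the limit is continuous, one may equally use the uniform metric with the $\sigma$-field generated by the coordinates \cite[Section 18]{Bil68}. Theorem 3.8 of \cite{BT} reaches this conclusion when each SRD component satisfies an extra condition: a finite filter, Gaussian noise, $k=1$ with $2+\delta$ moments, or summable coefficients with five moments. Theorem \ref{Thm:weak} needs none of these.
\end{Rem}

\section{Proofs for the multivariate convergence results}\label{sec:proof}

\subsection{Pure SRD case}

Let $\mathcal{S}=\mathcal{S}_1\cup\mathcal{S}_2$. For a bounded interval $\Delta\subset\R$, put
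\[
\mathbf{V}(n)=\Big(1,\big(V_j(n)/\sigma_j\big)_{j\in\mathcal{S}}\Big),\qquad
\mathbf{M}_N(\Delta)=\frac1{\sqrt N}\sum_{n/N\in\Delta}\epsilon_n\mathbf{V}(n).
\]
Denote the coordinates of $\mathbf{M}_N$ by $W_N$ and $M_{j,N}$, $j\in\mathcal{S}$, so that $W_N(\Delta)=N^{-1/2}\sum_{n/N\in\Delta}\epsilon_n$. Let $\mathbf{M}=(W,(M_j)_{j\in\mathcal{S}})$ be a Brownian motion indexed by $\R$ with covariance matrix $\Sigma=\E[\mathbf{V}(0)\mathbf{V}(0)^{\top}]$.

\begin{Lem}\label{Lem:CLT}
Jointly for any finite family of bounded intervals $\Delta$, we have $\mathbf{M}_N(\Delta)\ConvD\mathbf{M}(\Delta)$.
\end{Lem}

\begin{proof}
A linear combination of the coordinates of these vectors is a sum of martingale differences
\[
\xi_{N,n}=N^{-1/2}\epsilon_n\langle\theta(n/N),\mathbf{V}(n)\rangle,
\]
where $\theta$ is a vector-valued step function with bounded support. Applying (F1) on each step of $\theta$ gives
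\[
\sum_n\E[\xi_{N,n}^2\mid\F_{n-1}]=\frac1N\sum_n\langle\theta(n/N),\mathbf{V}(n)\rangle^2
\longrightarrow v:=\int_\R\langle\theta(x),\Sigma\theta(x)\rangle\,dx\quad\text{in }L^1,
\]
and $v$ is the variance of the same combination for $\mathbf{M}$. With $\zeta=\sup|\theta|\cdot|\epsilon_0\mathbf{V}(0)|\in L^2$, stationarity bounds the second sum in (F2) by $C\,\E[\zeta^2;\,\zeta>\eta\sqrt N]\to0$. Hence $\sum_n\xi_{N,n}\ConvD\mathcal{N}(0,v)$. (If $v=0$, the sum tends to $0$ in $L^2$.) The Cram\'er--Wold device completes the proof.
\end{proof}

For $j\in\mathcal{S}$, Proposition \ref{Pro:mart} gives $\|\sum_{n=1}^N\epsilon_nV_j(n)\|=\sigma_j\sqrt N$. By (\ref{eq:key}), therefore,
\begin{equation}\label{eq:SRDapprox}
A_j(N)\sim\sigma_j\sqrt N\qquad\text{and}\qquad\big\|Y_{j,N}(t)-M_{j,N}((0,t])\big\|\longrightarrow0,\quad t\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{Thm:SRD}]
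Combine (\ref{eq:SRDapprox}) with Lemma \ref{Lem:CLT}, noting that $\Sigma_{p,q}=\sigma_{p,q}/(\sigma_p\sigma_q)$ by (\ref{eq:cov}).
\end{proof}

\subsection{Pure LRD case}

The next lemma says that an LRD sum is, in the limit, as close to $P_g(W_N)$ as the Hermite process is to $P_g(W)$. We drop the index $j$.

\begin{Lem}\label{Lem:LRD}
Let $X$ be LRD. Then $A(N)\sim c_{k,d}N^{1+k(d-1/2)}L(N)^k$, and for every $t\ge0$ and every elementary $g$ on $T_k$,
\begin{equation}\label{eq:LRDapprox}
\lim_{N\to\infty}\|Y_N(t)-P_g(W_N)\|=\|Z_d^{(k)}(t)-P_g(W)\|.
\end{equation}
\end{Lem}

\begin{proof}
To a form $Q=\sum_{\mathbf{m}\in\mathbb{Z}^k}h(\mathbf{m})\epsilon_{m_1}\ldots\epsilon_{m_k}$, with $h$ square summable and zero outside $T_k$, attach the kernel
\[
(K_NQ)(\mathbf{x})=N^{k/2}h(\lceil N\mathbf{x}\rceil),
\]
where the ceiling acts on each coordinate. By orthonormality, $K_N$ is a linear isometry into $L^2(T_k)$. Let $b_N=N^{1+k/2}a_N^k$, which is positive for large $N$. The kernel of $b_N^{-1}\sum_{n=1}^{[Nt]}X(n)$ is
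\[
f_{N,t}(\mathbf{x})=1_{T_k}(\lceil N\mathbf{x}\rceil)\int_0^{[Nt]/N}\prod_{r=1}^k\phi_N(s,x_r)\,ds,
\qquad \phi_N(s,x)=\frac{a_{\lceil Ns\rceil-\lceil Nx\rceil}}{a_N}.
\]
For $\mathbf{x}\in T_k$ the indicator is eventually $1$, and $\phi_N(s,x)\to(s-x)_+^{d-1}$ by (F3).

To dominate $\phi_N$, choose $\alpha,\beta$ with $\frac12(1-\frac1k)<\alpha<d<\beta<\frac12$ and put $G(u)=u_+^{\alpha-1}+u_+^{\beta-1}$. Potter's bound gives an $i_0$ such that $0<a_i/a_N\le2G(i/N)$ for $i,N\ge i_0$. For $1\le i<i_0$ we have $|a_i|\le Ca_{i_0}$, and $G$ decreases on $(0,\infty)$. So $|a_i/a_N|\le CG(i/N)$ for all $i\ge1$ and $N\ge i_0$. If $i=\lceil Ns\rceil-\lceil Nx\rceil\ge1$, then $0<s-x\le2i/N$, and otherwise $\phi_N(s,x)=0$. Since $G(u/2)\le2G(u)$, we get $|\phi_N(s,x)|\le CG(s-x)$, and
\begin{equation}\label{eq:dom}
|f_{N,t}(\mathbf{x})|\le CF_t(\mathbf{x}),\qquad F_t(\mathbf{x}):=\int_0^t\prod_{r=1}^kG(s-x_r)\,ds .
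\end{equation}
For $p,q\in\{\alpha,\beta\}$ and $u>0$, scaling gives $\int_0^\infty y^{p-1}(y+u)^{q-1}dy=C_{p,q}u^{p+q-1}$ with $C_{p,q}<\infty$. Hence, for $t$ in any bounded set,
\begin{equation}\label{eq:F}
\int_{\R^k}F_t^2=\int_0^t\!\!\int_0^t\Big(\int_\R G(s-x)G(s'-x)\,dx\Big)^kds\,ds'
\le C\int_0^t\!\!\int_0^t|s-s'|^{k(2\alpha-1)}ds\,ds'\le Ct^{\kappa},
\end{equation}
where $\kappa=2+k(2\alpha-1)>1$. Dominated convergence, first in $s$ at the points where $F_t(\mathbf{x})<\infty$ and then in $\mathbf{x}$, shows that $f_{N,t}\to f_t$ in $L^2(T_k)$.

Taking norms at $t=1$ gives $A(N)\sim c_{k,d}b_N$, which is the first claim. It follows that $K_NY_N(t)\to f_t/c_{k,d}$. The kernel of $P_g(W_N)$ is $g(\lceil N\mathbf{x}\rceil/N)$, which tends to $g$ in $L^2(T_k)$. As $K_N$ and $I$ are isometries, both sides of (\ref{eq:LRDapprox}) equal $\|f_t/c_{k,d}-g\|_{L^2(T_k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:LRD}]
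Lemma \ref{Lem:LRD} gives the normalization. The convergence is the case $\mathcal{S}=\emptyset$ of Theorem \ref{Thm:mixed}, whose proof does not use the present theorem.

For the dependence we use a standard computation, which goes back to \cite{UZ}. At $t=1$, two of the limits have the form $I_p(f)$ and $I_q(g)$, with symmetric nonnegative kernels that are positive on the open unit cubes. By the product formula \cite[Proposition 1.1.3]{Nua}, the projection of $I_p(f)I_q(g)$ on the chaos of order $p+q$ is $I_{p+q}(f\otimes g)$. Thus
\[
\E[I_p(f)^2I_q(g)^2]\ge\E[I_{p+q}(f\otimes g)^2]=\sum_\pi\langle f\otimes g,(f\otimes g)\circ\pi\rangle,
\]
where $\pi$ runs over the permutations of the $p+q$ variables. The $p!\,q!$ permutations that preserve each of the two groups of variables contribute $\E[I_p(f)^2]\,\E[I_q(g)^2]$. The other terms are strictly positive, so the squares are correlated.
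\end{proof}

\subsection{Mixed SRD and LRD case}

\begin{proof}[Proof of Theorem \ref{Thm:mixed}]
We realize the limit on the Brownian motion $\mathbf{M}$, using its first coordinate $W$ in (\ref{eq:Herm}). If $j\in\mathcal{S}_1$, then $V_j/\sigma_j$ is the constant $s_j$, so $M_j=s_jW$. If $j\in\mathcal{S}_2$, then the entry of $\Sigma$ linking $M_j$ to $W$ is $\E V_j(0)/\sigma_j=0$. As $\mathbf{M}$ is Gaussian, $\mathbf{B}:=(M_j)_{j\in\mathcal{S}_2}$ is independent of $W$. Its covariance is (\ref{eq:Bcov}) by (\ref{eq:cov}).

Let $U_N$ be any finite linear combination of variables $Y_{j,N}(t)$, with arbitrary indices and times. Let $U$ be the same combination of their proposed limits, and fix $\eta>0$. Replace each SRD term $Y_{j,N}(t)$ by $M_{j,N}((0,t])$. Replace each LRD term by $P_g(W_N)$, where $g$ is elementary and close enough to the kernel $f_t/c_{k,d}$ of that term. By (\ref{eq:SRDapprox}) and (\ref{eq:LRDapprox}), this gives a polynomial $P$ in finitely many increments, not depending on $N$, such that
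\[
\limsup_{N\to\infty}\|U_N-P(\mathbf{M}_N)\|\le\eta,\qquad\|U-P(\mathbf{M})\|\le\eta .
\]
Lemma \ref{Lem:CLT} and the continuity of $P$ give $P(\mathbf{M}_N)\ConvD P(\mathbf{M})$. Since $|e^{\mathrm{i}x}-e^{\mathrm{i}y}|\le|x-y|$,
\[
\limsup_{N\to\infty}\big|\E e^{\mathrm{i}U_N}-\E e^{\mathrm{i}U}\big|\le2\eta .
\]
Both $\eta$ and the linear combination were arbitrary, so the joint characteristic functions converge. This proves (\ref{eq:main}).
\end{proof}

\subsection{Weak convergence in $D[0,1]^J$}\label{sec:weak}

This extension uses Doob's $L^2$ maximal inequality and two more classical results.
\begin{enumerate}
\item[(F4)] \cite[Theorem 23.1]{Bil68} If $\{\xi_n\}$ is a stationary ergodic sequence of martingale differences with variance $1$, then $N^{-1/2}\sum_{n=1}^{[Nt]}\xi_n$ converges weakly in $D[0,1]$ to standard Brownian motion.
\item[(F5)] \cite[Theorem 15.6]{Bil68} Suppose that $Y_N\ConvFDD Z$, where $Z$ has continuous paths, and that for some $\kappa>1$,
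\[
\E\big[|Y_N(s)-Y_N(r)|\,|Y_N(t)-Y_N(s)|\big]\le C(t-r)^\kappa
\]
for all $0\le r\le s\le t\le1$ and all large $N$. Then $Y_N$ converges to $Z$ weakly in $D[0,1]$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{Thm:weak}]
It suffices to show that each component converges weakly in $D[0,1]$ to a continuous process. The vector is then tight, and Theorem \ref{Thm:mixed} identifies its limit.

Let $X$ be SRD, and put
\[
R_N^{(i)}=\max_{l\le N}\Big|\sum_{n=1}^l\big(D^{(i)}(n-i)-D^{(i)}(n)\big)\Big|.
\]
Doob's inequality, applied to each of the two martingales, gives $\|R_N^{(i)}\|\le4\delta_i\sqrt N$. Cancellation gives $R_N^{(i)}\le2i\max_{-i<m\le N}|D^{(i)}(m)|$, and so for every $\lambda>0$,
\[
\|R_N^{(i)}\|^2\le4i^2\Big(\lambda^2+(N+i)\,\E\big[D^{(i)}(0)^2;\,|D^{(i)}(0)|>\lambda\big]\Big).
\]
Thus $\|R_N^{(i)}\|=o(\sqrt N)$ for each $i$, and $\sum_i\|R_N^{(i)}\|=o(\sqrt N)$ by dominated convergence. The last sum bounds the norm of $\max_{l\le N}|\sum_{n=1}^l(X(n)-\epsilon_nV(n))|$. Now apply (F4) to $\xi_n=\epsilon_nV(n)/\sigma$.

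Let $X$ be LRD. Stationarity, (\ref{eq:dom}) and (\ref{eq:F}) give, for large $N$,
\[
\|Y_N(t)-Y_N(s)\|^2\le C\Big(\frac{[Nt]-[Ns]}N\Big)^\kappa,\qquad0\le s\le t\le1,
\]
with $\kappa>1$. By Fatou's lemma, $\|Z_d^{(k)}(t)-Z_d^{(k)}(s)\|^2\le C(t-s)^\kappa$, so Kolmogorov's criterion provides a continuous version. If $t-r<1/N$, one of the two increments in (F5) vanishes. Otherwise $[Nt]-[Nr]\le2N(t-r)$, and the bound in (F5) follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
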